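# Exact consistency conditions for series expansion in functional sliced average variance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional sliced average variance estimation (SAVE) is known to be consistent when the number $D$ of basis functions grows slowly. For Gaussian predictors we give necessary and sufficient conditions for consistency, apart from one critical value, together with the exact first-order error. The basis may be fixed or computed from the sample covariance operator. The conditions exhibit a phase transition: when $D$ exceeds an explicit multiple of the slice size, a direction is lost entirely. A simple correction removes the transition. For non-Gaussian predictors with four moments, we obtain convergence rates for arbitrary data-dependent bases. No smoothness of the inverse moments and no spacing of eigenvalues is assumed.

*AMS subject classification:* 62H12

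*Keywords:* Functional principal component analysis; Phase transition; Series expansion; Sliced average variance estimation

## 1. Introduction

Regression on a random curve requires a compromise between structure and flexibility. The functional linear model can be estimated at polynomial rates [9] but is restrictive, while fully nonparametric methods may converge only logarithmically [7]. Sufficient dimension reduction lies between the two. It assumes
$$Y=g(\langle\beta_1,X\rangle,\ldots,\langle\beta_K,X\rangle,\epsilon),\tag{1}$$
with $g$ unknown and $\epsilon$ independent of $X\in L_2[0,1]$, and seeks the span $\mathcal S$ of the $\beta_k$.

Two standard tools are sliced inverse regression (SIR) [13] and SAVE [4]. The second can detect symmetric dependence, which the first misses. Ferré and Yao [8] adapted SIR to curves, and Lian and Li [16] did so for SAVE by expansion in $D$ basis functions. Let $t_D$ be the smallest eigenvalue of the covariance operator compressed to the basis space. Theorem 3 of [16] gives consistency when two slicing estimators converge at rates governed by $n^{-\gamma}$, $\gamma\le1/2$, and, among other conditions, $n^\gamma t_D^{5/2}\to\infty$. It therefore needs at least $nt_D^5\to\infty$. Rates were left open there. The kernel version of Affossogbe et al. [1] has the same growth condition with $\gamma<1/4$.

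More is known about SIR. Lian [15] obtained rates for functional SIR, and Chen et al. [3] proved minimax optimality. For vectors of dimension $p$, Lin et al. [17] showed that $p/n\to0$ characterizes consistency of SIR. Second-order methods that avoid slicing were studied by Li and Song [12] for curves and by Liu et al. [18] for vectors. For SAVE itself, the closest work is that of Li and Zhu [14]. In fixed dimension they identified and corrected a bias of order $1/c$, where $c$ is the slice size. We know of no necessary and sufficient conditions for SAVE in growing dimension.

This article makes three contributions. First, for Gaussian predictors we characterize consistency of the estimator of [16] and find its error with the exact constant. Second, we remove the resulting threshold on $D/c$ and characterize consistency of the corrected estimator. Third, we prove rates under four moments. With principal components and a sufficiently large fixed number of slices, $nt_D^5\to\infty$ can then be replaced by $nt_D^2\to\infty$.

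## 2. SIR and SAVE

Let $EX=0$, and let $\Gamma=E(X\otimes X)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_j$. Define $B:\mathbb R^K\to L_2[0,1]$ by $Ba=\sum_ka_k\beta_k$, normalized so that $B^*\Gamma B=I$. Put
$$U=B^*X,\qquad m=E(U|Y),\qquad V=\mathrm{Var}(U|Y),\qquad A=I-V.$$
The SIR and SAVE matrices of the indices are
$$L=E(mm^T)=EA,\qquad M=E(A^2).$$
The law of $(X,Y)$ is fixed and $K$ is known. Throughout we make the usual assumptions for SAVE.

**(A1)** $E\|X\|^4<\infty$, $\Gamma$ is injective, $E(X|U)$ is linear in $U$, and $\mathrm{Var}(X|U)$ is nonrandom.

**(A2)** $M$ is positive definite.

Under (A1), $E(X|U)=\Gamma BU$ and $\Gamma-\mathrm{Var}(X|Y)=\Gamma BAB^*\Gamma$. Thus (A2) says that SAVE is exhaustive. When $L\ne0$, define
$$\kappa^*=\sup\{\kappa\ge0:M-\kappa L\text{ is positive definite}\}=\|M^{-1/2}LM^{-1/2}\|^{-1}.$$

## 3. Series expansion for functional SAVE

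Sort an i.i.d. sample of size $n=Hc$ by the response, breaking ties by index, and divide it into $H$ slices of size $c$. Let $h(i)$ be the slice of observation $i$. Let $\widehat{\mathrm{Var}}_h$ be the sample covariance operator in slice $h$, with divisor $c-1$, and let $\widehat\Gamma=n^{-1}\sum_iX_i\otimes X_i$. We write $\mathrm{ave}_h$ for $H^{-1}\sum_h$.

Let $S_D$ be the $D$-dimensional basis space and $\Pi_D$ the projection onto it. We take $\widehat\Gamma_D=\Pi_D\widehat\Gamma\Pi_D$ to be invertible on $S_D$. Its smallest eigenvalue there is $\hat t_D$, and $\hat\tau_D=\mathrm{tr}\,\widehat\Gamma_D^{-1}$. Choose $T:\mathbb R^D\to S_D$ with $T^*\widehat\Gamma T=I$, so that $TT^*=\widehat\Gamma_D^{-1}$, and set
$$\widehat M=\mathrm{ave}_h\,(I-T^*\widehat{\mathrm{Var}}_hT)^2.\tag{2}$$
The estimator $\widehat{\mathcal S}$ of [16] is the image under $T$ of the leading $K$-dimensional eigenspace of $\widehat M$. Within a tied eigenspace we choose uniformly at random. The projections onto $\mathcal S$ and $\widehat{\mathcal S}$ are $P$ and $\widehat P$.

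The following fact replaces the total variation conditions used in [10,14,16].

**Proposition 1.** *Let $E|f(Y)|^k<\infty$ for some $k\ge1$, and let $\bar f_h$ be the mean of the $f(Y_i)$ in slice $h$. For each $\eta>0$ there is $H_0$ such that, for any sequence $H\ge H_0$,*
$$\Pr\Big\{n^{-1}\sum_i|f(Y_i)-\bar f_{h(i)}|^k>\eta\Big\}\to0.$$

We first consider Gaussian predictors, under these conditions.

**(G1)** $X$ is Gaussian and $V$ is almost surely nonsingular.

**(G2)** $S_D$ is nonrandom or a measurable function of $\widehat\Gamma$, and $\|(I-\Pi_D)B\|=o_p(1)$.

**(G3)** $D,H,c$ are nonrandom and tend to infinity, $D/n\to0$, and $\kappa:=D/c\to\kappa_\infty\in[0,\infty]$.

The second part of (G2) is clearly necessary for consistency. The operator $Q=\widehat\Gamma_D^{-1}\widehat\Gamma$ is the projection onto $S_D$ for the form $\langle\widehat\Gamma\cdot,\cdot\rangle$. Let $b_D$ be the Hilbert–Schmidt distance between $P$ and the orthogonal projection onto $Q\mathcal S$. Finally, put $v=1+\kappa+\kappa^2/c$, $G=M-\kappa L$ and
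$$\Sigma=E(AVA)+\kappa^2L-(L-G)^2+\kappa(I-L)+\frac{\kappa^2}{c}I.\tag{3}$$

**Theorem 1.** *Assume (G1)–(G3). If $L\neq0$, assume also $\kappa_\infty\ne\kappa^*$.*

*(a) $\|\widehat P-P\|=o_p(1)$ if and only if all of the following hold:*

- *(i) $L=0$ or $\kappa_\infty<\kappa^*$;*
- *(ii) $b_D=o_p(1)$;*
- *(iii) $v\hat\tau_D/n=o_p(1)$.*

*(b) Under (i)–(iii), $\|\widehat P-P\|_{HS}^2=O_p(b_D^2+v\hat\tau_D/n)$. If also $\hat\tau_D\hat t_D\to\infty$ in probability, then*
$$\|\widehat P-P\|_{HS}^2=\{1+o_p(1)\}\Big[b_D^2+\frac{2\hat\tau_D}{n}\,\mathrm{tr}\{(B^*B)^{-1}G^{-1}\Sigma G^{-1}\}\Big].\tag{4}$$

*(c) If $L\ne0$, $\kappa_\infty>\kappa^*$ and $D^2/n\to0$, there is a fixed nonzero $\beta\in\mathcal S$ with*
$$\sup_{0\neq f\in\widehat{\mathcal S}}\frac{|\langle\widehat\Gamma f,\beta\rangle|}{\langle\widehat\Gamma f,f\rangle^{1/2}}=o_p(1).$$

**Remark 1.** Squaring a slice covariance in (2) creates a bias of about $\kappa$ times that covariance. The within-slice variance is reduced along directions visible to SIR. These directions therefore receive less bias than noise directions do, and the effective signal is $M-\kappa L$. By part (c), above the threshold one true index is asymptotically uncorrelated in the sample with every estimated index.

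For the usual bases, the conditions can be written in population terms.

**Corollary 1.** *(a) For the first $D$ sample principal components, (G2) and (ii) hold whenever $D\to\infty$. In Theorem 1, $\hat\tau_D$ and $\hat t_D$ may be replaced by $\sum_{j\le D}\lambda_j^{-1}$ and $\lambda_D$.*

*(b) For a nonrandom basis, such as B-splines, Theorem 1 remains true with $\hat\tau_D$, $\hat t_D$ and $b_D$ computed from $\Gamma$ in place of $\widehat\Gamma$.*

Remark 1 suggests replacing $\widehat M$ by
$$\widetilde M=\widehat M-\frac{D}{c-1}\,\mathrm{ave}_h\,T^*\widehat{\mathrm{Var}}_hT.\tag{5}$$
Let $\widetilde P$ be the resulting projection, based on the $K$ algebraically largest eigenvalues.

**Theorem 2.** *Under (G1)–(G3), $\|\widetilde P-P\|=o_p(1)$ if and only if $b_D=o_p(1)$ and $(1+\kappa)\hat\tau_D/n=o_p(1)$. In that case the conclusions of Theorem 1(b) hold for $\widetilde P$, with*
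$$v=1+\kappa,\qquad G=M,\qquad\Sigma=E(AVA)-(L-M)^2+\kappa(I-L).$$

**Remark 2.** The idea of subtracting the bias is due to Li and Zhu [14], who estimate a matrix of fourth moments. Up to a multiple of the identity, (5) is also a combination of the SAVE and SIR matrices, of the kind considered by Zhu et al. [20]. Theorem 2 identifies a weight that removes the threshold.

We now drop (G1)–(G3). For $t>0$ let
$$N(t)=\mathrm{tr}\{\Gamma(\Gamma+t)^{-1}\},\qquad\nu(t)^2=E\langle X,(\Gamma+t)^{-1}X\rangle^2.$$
The first quantity is the effective dimension of regularized least squares [2], and our proof uses the normalization by $(\Gamma+t)^{-1/2}$ familiar from that setting. Note that $N(t)\le\nu(t)\le(E\|X\|^4)^{1/2}/t$. The approximation error is measured by
$$\delta(t)=\max_k\inf_{f\in S_D}t^{-1/2}\|(\Gamma+t)^{1/2}(\beta_k-f)\|.$$

**Theorem 3.** *There is $H_0$, depending only on the law of $(U,Y)$, with the following property. Let $H\ge H_0$ and $t\in(0,\lambda_1]$ be nonrandom sequences with $\nu(t)^2/c\to0$. Let $S_D$ and $D$ depend on the data in any way such that $\Pr(\hat t_D\ge t)\to1$ and $\delta(t)=o_p(1)$. Then*
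$$\|\widehat P-P\|=O_p\Big\{\delta(t)+\sqrt{\frac{N(t)}t}\Big(\frac{\omega}{\sqrt n}+\frac{\nu(t)}c\Big)\Big\},$$
*where $\omega=H^{1/4}$. If $E|U|^6<\infty$, one may take $\omega=1$.*

**Corollary 2.** *Use the first $D$ sample principal components and a fixed $H\ge H_0$.*

*(a) If $D\to\infty$ and $n\lambda_D^2\to\infty$, then $\|\widehat P-P\|=o_p(1)$.*

*(b) Suppose $E\langle X,\phi_j\rangle^4\le C\lambda_j^2$, $\lambda_j\asymp j^{-\alpha}$ and $|\langle\beta_k,\phi_j\rangle|\le Cj^{-s}$, with $\alpha>1$ and $s>1/2$. If $D\asymp n^{1/(\alpha+2s)}$, then*
$$\|\widehat P-P\|^2=O_p\big(n^{-(2s-1)/(\alpha+2s)}\big).$$

**Remark 3.** This is the rate shown to be minimax for functional linear regression in [9] and for functional SIR in [3]. The latter result assumes $\lambda_j-\lambda_{j+1}\ge j^{-\alpha-1}/C$ and $s>\alpha/2+1$, and it needs $L$ to be nonsingular. None of these is required here.

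## 4. Implementation in finite dimension

Let $f_1,\ldots,f_D$ be any basis of $S_D$, with Gram matrix $\Omega$. Compute the vectors $x_i=(\langle X_i,f_j\rangle)_{j\le D}$ and the matrix $S=n^{-1}\sum_ix_ix_i^T$. One may take $Ta=\sum_j(S^{-1/2}a)_jf_j$. Then (2) and (5) involve only the slice covariance matrices of the vectors $S^{-1/2}x_i$, so the correction has negligible cost. Moreover $\hat\tau_D=\mathrm{tr}(S^{-1}\Omega)$, so the quantity in (iii) is observable.

## 5. Choice of slices and regularization parameter

By the Cauchy–Schwarz inequality, $\hat\tau_D\ge D^2/\mathrm{tr}\,\widehat\Gamma$. Hence $\hat\tau_D/n=o_p(1)$ forces $D=o(\sqrt n)$, and any $H=O(\sqrt n)$ then gives $\kappa=DH/n\to0$. In the setting of Theorem 1, all such choices of $H\to\infty$ give the same leading term in (4). It remains to choose $D$ to balance $b_D^2$ against $\hat\tau_D/n$. With more slices the variance can grow, and (5) protects against the loss of a direction.

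## 6. Examples

**Example 1 (linear link).** Let $X$ be Gaussian, $K=1$ and $Y=U+\epsilon$ with normal error. Let $\ell\in(0,1)$ be the squared correlation of $Y$ and $U$. Then $A=L=\ell$, $M=\ell^2$ and $\kappa^*=\ell$. Below the threshold,
$$\frac{\Sigma}{G^2}=\frac{1-\ell}{\ell}\Big\{1+\frac{\kappa}{\ell(\ell-\kappa)^2}\Big\}+o(1).$$
The factor in braces diverges as $\kappa\uparrow\ell$. For the corrected estimator it is $1+\kappa/\ell^3$.

**Example 2 (symmetric link).** Let $X$ be Brownian motion and $Y=U^2+\epsilon$ with normal error, and use principal components. Here $L=0$ and $\lambda_j\asymp j^{-2}$. Under (G3), SAVE is consistent exactly when
$$D^3+D^4/c+D^5/c^3=o(n).$$
For $c\ge n^{1/3}$ this means $D=o(n^{1/3})$. The condition of [16] requires $D=o(n^{1/10})$ even when $\gamma=1/2$.

**Example 3 (a basis that fails).** In Example 1, suppose $a_j=\langle\beta_1,\phi_j\rangle>0$ for all $j$. Put $\varepsilon=a_D/D$, choose $k>D$ with $\lambda_k\le\varepsilon^2\lambda_D$, and let
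$$S_D=\mathrm{span}\{\phi_1,\ldots,\phi_{D-1},\phi_k+\varepsilon\phi_D\}.$$
Then $\Pi_D\to I$ strongly. In the $\Gamma$-orthogonal projection of $\beta_1$ onto $S_D$, the last basis function has coefficient
$$\frac{\lambda_ka_k+\varepsilon\lambda_Da_D}{\lambda_k+\varepsilon^2\lambda_D}\ge\frac D2.$$
The direction of this projection is asymptotically orthogonal to $\beta_1$. By Corollary 1(b), SAVE is inconsistent however slowly $D$ grows. This is a form of Seidman's nonconvergence phenomenon [19]. It does not appear in [16] because the formula $\Gamma_D^{-1}=\Pi_D\Gamma^{-1}\Pi_D$ is used there. That formula holds for spaces spanned by eigenfunctions, but not in general.

## 7. Conclusion and discussion

For Gaussian predictors, consistency of functional SAVE is decided by the ratio $D/c$, the projection bias $b_D$ and the variance term $v\hat\tau_D/n$. We have not decided the critical case $\kappa_\infty=\kappa^*$ for the uncorrected estimator, nor treated bounded slice sizes. Necessity and the exact constant rely on rotation invariance, so for non-Gaussian predictors we have upper bounds only. Estimation of $K$ is not addressed.

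## Appendix. Proofs

Below, $C$ is a constant that may change between occurrences, $d=c-1$, and $|\cdot|$ is the Euclidean norm.

**Proof of Proposition 1.** Choose a step function $f_0$ with $E|f(Y)-f_0(Y)|^k$ as small as desired. Subtracting slice means at most doubles the empirical $L^k$ norm. By the law of large numbers, the contribution of $f-f_0$ is therefore small with probability tending to one, whatever $H$ is. The oscillations of $f_0$ over the slices sum to at most its total variation $\mathrm{TV}(f_0)$. Hence $f_0$ contributes at most $\mathrm{TV}(f_0)^k/H$. □

For the Gaussian results put
$$p=D-K,\qquad\bar v=v+\kappa^2\|L\|,\qquad r_n=D(\bar v/n)^{1/2}.$$

**Lemma 1.** *(a) Let $I'$ be the projection onto a space of dimension $n'\ge2$. Let $\Pi$ project onto a uniformly distributed $k$-dimensional subspace of it, and put $\Pi^\circ=\Pi-(k/n')I'$. For any fixed matrix $S$,*
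$$E\{\mathrm{tr}(\Pi^\circ S)\}^2\le2k\|S\|_{HS}^2/n'^2.\tag{6}$$

*(b) If $e$ is uniform on the unit sphere of $\mathbb R^p$, then $\|S\|_{HS}^2=O_p(p\|Se\|^2)$, uniformly in $p$ and in the fixed operator $S$.*

*(c) Under (G1), $\Sigma$ is positive semidefinite and $\mathrm{tr}\,\Sigma\asymp\bar v$.*

**Proof.** (a) The orthogonal group acts irreducibly on the traceless symmetric matrices, a space of dimension $(n'-1)(n'+2)/2\ge n'^2/2$. So $\Pi^\circ$ has mean zero and scalar covariance on that space. Also $\|\Pi^\circ\|_{HS}^2\le k$.

(b) Write $e=g/|g|$ with $g$ standard normal, so that $|g|^2=O_p(p)$. For weights $a_j\ge0$ summing to one, the exponential Markov inequality gives
$$\Pr\Big(\sum_j a_jg_j^2\le\varepsilon\Big)\le2\prod_j(1+a_j/\varepsilon)^{-1/2}\le2\sqrt\varepsilon.$$

(c) Let $\psi=A(U-m)+\kappa m$. Then $E\psi U^T=L-G$, and
$$\Sigma=\mathrm{Var}\{\psi-(L-G)U\}+\kappa(I-L)+\kappa^2I/c.\tag{7}$$
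The vector in braces is $\psi_0+\kappa(m-LU)$, where $\psi_0=A(U-m)-(L-M)U$. If $\psi_0=0$, its conditional variance given $Y$ vanishes. Since $V$ is nonsingular, this gives $A=L-M$, and taking expectations gives $M=0$. Thus $\psi_0\ne0$.

Next, $I-L=EV$ is positive definite, and $\mathrm{Var}(m-LU)=L-L^2$ vanishes only if $L=0$. So $\mathrm{tr}\,\Sigma$ is at least $1/C$ for small $\kappa$, at least $\kappa/C+\kappa^2/c$ always, and at least $\kappa^2/C$ for large $\kappa$ if $L\ne0$. The upper bound is immediate from (7). □

**A representation of the sample.** Take $T=(T_1,T_2)$ as a function of $\widehat\Gamma$, with $T_1=QB(B^*\widehat\Gamma QB)^{-1/2}$. Then $T_2^*\widehat\Gamma B=0$. By (G2),
$$\|\widehat\Gamma^{1/2}(QB-B)\|\le\|\widehat\Gamma^{1/2}(\Pi_DB-B)\|=o_p(1).$$
Since $B^*\widehat\Gamma B\to I$, the operator $T_1$ is defined with probability tending to one, and
$$\|\widehat\Gamma^{1/2}(T_1-B)\|=o_p(1).\tag{8}$$
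On the exceptional event take any $T$ with $T_2^*\widehat\Gamma B=0$.

Let $\mathbb Xf=(\langle X_i,f\rangle)_{i\le n}$ and $Z=\mathbb XT=(\mathbb XT_1,W)$. Then $Z^TZ=nI$, and the $p$ columns of $W$ are orthogonal to those of $\mathbb XB$. Choose $K$ auxiliary orthonormal vectors, orthogonal to $\mathbb XB$ and $W$, whose span together with $\mathbb XB$ contains the columns of $\mathbb XT_1$.

Now rotate $\mathbb X$ and the auxiliary vectors by an independent Haar matrix in $O(n)$, and generate the responses afterwards. This changes neither $\widehat\Gamma$ nor the law of the data. Given the unrotated sample, the rotated $\mathbb XB$ and the errors $\epsilon_i$, the auxiliary vectors and $W/\sqrt n$ form a uniform frame orthogonal to $\mathbb XB$. This has two consequences.

**(R1)** Given $\widehat\Gamma$, the law of $\widehat M$ is invariant under conjugation by $\mathrm{diag}(I_K,O)$, $O\in O(p)$.

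**(R2)** The auxiliary vectors and the first column $w$ of $W$ may be generated by Gram–Schmidt from independent normal vectors. Thus there is an $n\times(2K+1)$ matrix $\Xi$ whose column space $\mathcal N$ contains the columns of $Z_1=(\mathbb XT_1,w)$. Its rows are $\gamma_i=(U_i,g_i)$, where the $g_i$ are i.i.d. standard normal and independent of all $(U_j,Y_j)$. Let $\mathcal F$ be generated by $\Xi$, the unrotated sample and the errors. Given $\mathcal F$, the other columns $w_1,\ldots,w_{p-1}$ of $W$ form a uniform orthogonal frame in $\mathcal N^\perp$, with lengths $\sqrt n$.

Let $P_{\mathcal N}$ project onto $\mathcal N$, and put $I'=I-P_{\mathcal N}$ and $n'=n-2K-1$. Let $J_h$ be the rank $d$ projection in $\mathbb R^n$ that restricts a vector to slice $h$ and centers it. With $J=\sum_hJ_h$,
$$\widehat M=I-\frac{2}{Hd}Z^TJZ+\frac1{Hd^2}\sum_hZ^TJ_hZZ^TJ_hZ.\tag{9}$$

Let $U_i^+$ be $U_i$ with the last coordinate of $g_i$ appended. A superscript $+$ marks quantities computed from $U^+$. Thus $m^+,A^+,L^+,M^+,G^+$ are the original ones padded with zeros, and $\|\Sigma^+\|\le C\bar v$. Let $z_i$ be the rows of $Z_1$, let $\bar z_h$ be their slice means, and put $V_h=Z_1^TJ_hZ_1/d$. We need three facts.

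First, for every $k$,
$$n^{-1}\sum_i\big\{|z_i-U_i^+|^k+|\bar z_{h(i)}-m_i^+|^k+\|I-V_{h(i)}-A_i^+\|^k\big\}=o_p(1).\tag{10}$$
Indeed, by (8) and $\Xi^T\Xi/n\to I$, we have $Z_1=\Xi\alpha_n$, where $\alpha_n$ converges in probability to the matrix selecting $U^+$. Let $f$ be a polynomial. The $\gamma_i$ are independent given the responses, so the slice means of $f(\gamma_i)-E\{f(\gamma_i)|Y_i\}$ have average square $O_p(1/c)$. By Proposition 1, the slice means of $f(\gamma_i)$ then approach $E\{f(\gamma_i)|Y_i\}$ in empirical $L^2$. All their empirical moments are $O_p(1)$ by Jensen's inequality, so Hölder's inequality gives convergence in every $L^k$. Polynomials of degree one and two yield (10).

Second, $\pi_h:=\mathrm{tr}(J_hP_{\mathcal N})\le\|(\Xi^T\Xi)^{-1}\|\sum_{h(i)=h}|\gamma_i|^2$. Hence
$$\|J_hP_{\mathcal N}\|^2\le\pi_h,\qquad\sum_h\pi_h^k=O_p(H^{1-k})\quad(k\ge1).\tag{11}$$

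Third, if $L=0$, then
$$P_{\mathcal N}(I-J)P_{\mathcal N}=c^{-1}P_{\mathcal N}+O_p\{(nc)^{-1/2}\}.\tag{12}$$
To see this, write $\Xi^T(I-J)\Xi=c^{-1}\Xi^T\Xi+c^{-1}\sum\gamma_i\gamma_j^T$, summing over pairs $i\ne j$ in a common slice. Given the responses, the $\gamma_i$ are now independent and centered. The sum therefore has second moment $O(nc)$.

**Lemma 2.** *Partition $\widehat M$ into blocks $M_{11},M_{12},M_{21},M_{22}$ according to $D=K+p$, and let $\kappa'=n(p-1)/(n'd)$. Under (G1)–(G3),*
$$\|\widehat M-\kappa'I-\mathrm{diag}(G,0)\|=o_p(1+\kappa\|L\|)+O_p(r_n),\tag{13}$$
$$(n/p)M_{21}^TM_{21}=\Sigma+o_p(\bar v).\tag{14}$$

**Proof.** Fix a unit vector $a\in\mathbb R^{K+1}$, and put $u=Z_1a$ and $u_h=I'J_hu$. Then $|u|^2=n$ and $|J_hu|^2\le n\pi_h$. By (10) and (11),
$$\sum_h|u_h|^2=|Ju|^2+O_p(n/H),\qquad|Ju|^2/n=a^T(I-L^+)a+o_p(1).\tag{15}$$

*Step 1: the leading $(K+1)\times(K+1)$ block.* Let $\Pi_1$ project onto the span of $w_1,\ldots,w_{p-1}$. By (9), the quadratic form of this block at $a$ is
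$$a^T\mathrm{ave}_h(I-V_h)^2a+\frac n{Hd^2}\sum_hu_h^T\Pi_1u_h.$$
The first term tends to $a^TM^+a$ by (10). For the second, note that
$$\Big\|\sum_hu_hu_h^T\Big\|_{HS}^2\le\sum_h|J_hu|^4=O_p(n^2/H).$$
Thus (6), (15) and $\kappa/H=D/n\to0$ show that the form equals
$$a^TM^+a+\kappa'|Ju|^2/(Hd)+o_p(1)+O_p\{(\kappa/n)^{1/2}\}.\tag{16}$$
If $L\ne0$, the second term is $\kappa'-\kappa a^TL^+a+o_p(\kappa)$ by (15). If $L=0$, it is $\kappa'+O_p\{\kappa(nc)^{-1/2}\}$ by (12), because $Hd=n(1-1/c)$. In both cases the block is $\kappa'I+G^+$, up to the error in (13).

*Step 2: expansion of one off-diagonal entry.* Let $\mu$ be the entry of $\widehat M$ between $(a,0)$ and the coordinate belonging to $w_1$. We leave that column out. Let $\Pi$ project onto the span of $w_2,\ldots,w_{p-1}$, define $\Pi^\circ$ as in Lemma 1, and put $\kappa''=n(p-2)/(n'd)$. Insert $ZZ^T=Z_1Z_1^T+w_1w_1^T+n\Pi$ in (9) and use $w_1^Tu=0$. This gives
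$$Hd\,\mu=w_1^T(\zeta+\eta)+q(w_1),\tag{17}$$
where
$$\zeta=-\sum_hJ_hZ_1(I-V_h)a-\kappa''(I-J)u-\kappa''\sum_hJ_hP_{\mathcal N}J_hu,$$
$$\eta=\frac nd\sum_hJ_h\Pi^\circ J_hu,\qquad q(x)=\sum_h\Big(\frac{|J_hx|^2}d-1\Big)x^TJ_hu.$$

In Steps 2 and 4, expectations are conditional on $\mathcal F$. The function $q$ is odd, so $Eq(w_1)=0$. Its gradient is the orthogonal sum over $h$ of
$$(|J_hx|^2/d-1)J_hu+(2/d)(x^TJ_hu)J_hx.$$
By (6), $|J_hw_1|^2$ has mean $d+O(1)$ and variance $O(d)$. Also $E(w_1^TJ_hu)^4\le C|J_hu|^4$. Hence $E|\nabla q(w_1)|^2\le Cn/d$. The Poincaré inequality on the sphere of radius $\sqrt n$ in $\mathcal N^\perp$ gives
$$Eq(w_1)^2\le\frac n{n'-1}E|\nabla q(w_1)|^2\le Cn/d.\tag{18}$$

*Step 3: the $\mathcal F$-measurable vector $\zeta$.* We claim that
$$|I'\zeta|^2/n=a^T\{\Sigma^+-\kappa(I-L^+)\}a+o_p(\bar v).\tag{19}$$
The last term of $\zeta$ has squared norm at most $\kappa''^2n\sum_h\pi_h^3=o_p(n)$. By (10), the first two terms differ from the vector $(-a^T\psi_i^+)_{i\le n}$ by $o_p\{(1+\kappa)\sqrt n\}$ in norm. Applying $I'$ takes the residual from regression on $\Xi$. When $L\ne0$, we have $\bar v\asymp1+\kappa^2$, so the law of large numbers and (7) give (19).

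When $L=0$, the same argument applies to the first term of $\zeta$ alone, with error $o_p(\sqrt n)$. The vector $(I-J)u$ is exactly orthogonal to that term. By (12), it has squared norm $\{1+o_p(1)\}n/c$, while its projection onto $\mathcal N$ has squared norm $O_p(n/c^2)$. It therefore adds $\kappa^2/c+o_p(\bar v)$ to $|I'\zeta|^2/n$, and (19) follows again.

*Step 4: the vector $\eta$.* For an $\mathcal F$-measurable unit vector $y\in\mathcal N^\perp$, write
$$\Pi y=by+\{b(1-b)\}^{1/2}y'.$$
Here $b=y^T\Pi y$, and $y'$ is independent of $b$ and uniform on the unit sphere of $\mathcal N^\perp\cap y^\perp$. By (6), $b$ has mean $(p-2)/n'$ and variance $O(p/n^2)$. Likewise $|J_hy'|^2$ has mean $\{d+O(1)\}/(n'-1)$ and variance $O(d/n^2)$. Since $p,d\to\infty$ and $p/n\to0$, it follows that
$$E\big|\,n^2|J_h\Pi^\circ y|^2/(pd)-1\,\big|\to0$$
uniformly in $y$ and $h$. Take $y=u_h/|u_h|$, sum over $h$, and use (15):
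$$|\eta|^2=n\kappa\{a^T(I-L^+)a+o_p(1)\},\qquad E|\eta|^2\le Cn\kappa.\tag{20}$$

For any $\mathcal F$-measurable $y\in\mathbb R^n$, (6) gives
$$E(y^T\eta)^2\le\frac{Cp}{d^2}\sum_h|J_hu|^2|J_hy|^2\le\frac{Cn\kappa}d|y|^2.$$
So $(I'\zeta)^T\eta$ and $|P_{\mathcal N}\eta|^2$ are $o_p(n\bar v)$. The same is true of $|\Pi\zeta|^2$, since $E|\Pi\zeta|^2\le(p/n')|I'\zeta|^2$.

To bound $\Pi\eta$, define $\eta'$ like $\eta$, using the centered projection onto the span of $w_3,\ldots,w_{p-1}$. Then
$$w_2^T\eta=w_2^T\eta'+q(w_2)+w_2^T\Big(Ju-\frac n{n'd}\sum_hJ_hu_h\Big).$$
Given $w_3,\ldots,w_{p-1}$, the vector $w_2$ is uniform on a sphere of radius $\sqrt n$ in dimension at least $n/2$. By (18), and (20) applied to $\eta'$, we get $E(w_2^T\eta)^2\le Cn(1+\kappa)$. Exchangeability of the columns now gives
$$E|\Pi\eta|^2=\frac{p-2}nE(w_2^T\eta)^2\le Cp(1+\kappa)=o(n\bar v).$$
Together with (19) and (20), these bounds show that
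$$|(I'-\Pi)(\zeta+\eta)|^2=n\{a^T\Sigma^+a+o_p(\bar v)\}.$$

Given $\mathcal F$ and $\Pi$, the vector $w_1$ is uniform on the sphere of radius $\sqrt n$ in the range of $I'-\Pi$, whose dimension is $n\{1+o(1)\}$. By (17) and (18), along any subsequence on which $a^T\Sigma^+a/\bar v\to\sigma^2$,
$$(n/\bar v)^{1/2}\mu\ \Rightarrow\ N(0,\sigma^2).\tag{21}$$

*Step 5: from entries to blocks.* We use the link between normal projections and concentration of the norm (compare [6]). Take $a=(a_1,0)$. Then $\mu$ is a coordinate of $M_{21}a_1$. By (R1), it has the law of $|M_{21}a_1|e_1$, where $e$ is an independent uniform unit vector in $\mathbb R^p$. By (21), the sequence $\{n/(p\bar v)\}^{1/2}|M_{21}a_1|$ is tight. Every weak limit $\rho$ satisfies
$$E\exp(-x^2\rho^2/2)=\exp(-x^2\sigma^2/2)\quad\text{for all }x.$$
Uniqueness of Laplace transforms gives $\rho=\sigma$. Polarization proves (14), and in particular $\|M_{21}\|=O_p(r_n)$.

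Next let $a$ be the last coordinate vector. Let $y$ be the first column of $M_{22}$ with its diagonal entry deleted. It is rotation invariant and has $\mu$ as a coordinate. So $|y|^2=O_p(p\bar v/n)$ by (21) and Lemma 1(b).

Let $S$ be the traceless part of $M_{22}$. By (R1), the pair $(\|S\|_{HS},|y|^2)$ has the law of $(\|S\|_{HS},|Se|^2-(e^TSe)^2)$. By (6), $(e^TSe)^2=O_p(\|S\|_{HS}^2/p^2)$. Lemma 1(b) then yields
$$\|S\|_{HS}^2=O_p(p|y|^2)=O_p(r_n^2).$$
Finally, $\|M_{22}-\kappa'I\|\le2\|S\|+|(M_{22})_{11}-\kappa'|$, and Step 1 bounds the last term. This proves (13). □

**Proof of Theorem 1.** We begin with three observations.

First, if $T':\mathbb R^k\to L_2[0,1]$ satisfies $T'^*\widehat\Gamma T'=I$, then $\widehat\Gamma^{1/2}T'$ has trace norm $k$, so $k^2\le\mathrm{tr}\,\widehat\Gamma\,\|T'\|_{HS}^2$. Apply this to $T$, and to $T_2$ restricted to the kernel of $PT_2$:
$$\hat\tau_D\ge\frac{D^2}{\mathrm{tr}\,\widehat\Gamma},\qquad\|(I-P)T_2\|_{HS}^2\ge\frac{(p-K)^2}{\mathrm{tr}\,\widehat\Gamma}.\tag{22}$$

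Second, for any fixed $f$,
$$|T^*\beta_k|\le\|\widehat\Gamma^{1/2}f\|+\hat\tau_D^{1/2}\|\beta_k-\widehat\Gamma f\|.$$
Since $\Gamma$ has dense range and $\hat\tau_D\to\infty$, this gives $\|PT\|_{HS}^2=o_p(\hat\tau_D)$. Consequently
$$\|T_1\|=O_p(1)\quad\Longrightarrow\quad\|(I-P)T_2\|_{HS}^2=\hat\tau_D\{1+o_p(1)\}.\tag{23}$$

Third, suppose $F^*\widehat\Gamma F=I_K$ and the projection onto the range of $F$ tends to $P$ in probability. Because $\widehat\Gamma\to\Gamma$ and $\Gamma$ is positive definite on $\mathcal S$,
$$\|F\|=O_p(1),\qquad\|(I-P)F\|=o_p(1).\tag{24}$$

*Sufficiency in (a), and part (b).* Under (i), $\kappa\|L\|$ is bounded, $\bar v\asymp v$, and $G$ has a positive definite limit. By (iii) and (22), $r_n\to0$. Hence (13) shows that, with probability tending to one, the leading eigenspace is the range of $\binom I\Theta$, where $\|\Theta\|=o_p(1)$. Its invariance under $\widehat M$ means
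$$M_{21}+(M_{22}-\kappa'I)\Theta=\Theta(M_{11}-\kappa'I+M_{12}\Theta).$$
Thus $\Theta=M_{21}G^{-1}+o_p(\|M_{21}\|)$, and (14) gives
$$\Theta^T\Theta=(p/n)\{G^{-1}\Sigma G^{-1}+o_p(v)\}.\tag{25}$$

By (ii), (24) and (8), $T_1\to B$ in probability. By (R1), for fixed $a$ the direction of $\Theta a$ is uniform, given its length and $\widehat\Gamma$. Since $\|T_2\|_{HS}^2\le\hat\tau_D$, we obtain $\|T_2\Theta\|^2=O_p(v\hat\tau_D/n)$. The space $\widehat{\mathcal S}$ is the range of $F=T_1+T_2\Theta$, and $F^*F\to\Phi:=B^*B$. Therefore
$$\|\widehat P-P\|_{HS}^2=\{2+o_p(1)\}\,\|(I-P)(T_1+T_2\Theta)\Phi^{-1/2}\|_{HS}^2.\tag{26}$$
The same formula with $\Theta=0$ gives $b_D^2$. This proves consistency and the order bound.

Now let $\hat\tau_D\hat t_D\to\infty$. For a uniform unit vector $e$, the variable $p\|(I-P)T_2e\|^2$ has the conditional mean given in (23). By (6), its conditional variance is at most $2\hat\tau_D/\hat t_D=o_p(\hat\tau_D^2)$. Applying this to each column of $\Theta\Phi^{-1/2}$ gives
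$$\|(I-P)T_2\Theta\Phi^{-1/2}\|_{HS}^2=\{1+o_p(1)\}(\hat\tau_D/p)\,\mathrm{tr}(\Phi^{-1}\Theta^T\Theta).$$
By the same uniformity and $\|T_2\|^2\le1/\hat t_D$, the cross term in (26) is
$$O_p\big[b_D\{v/(n\hat t_D)\}^{1/2}\big]=o_p(b_D^2+v\hat\tau_D/n).$$
Now (25) and Lemma 1(c) give (4).

*Part (c).* We use only $L\ne0$, $\kappa_\infty>\kappa^*$ and $r_n=o(1+\kappa)$. The last condition follows from $D^2/n\to0$. By (13),
$$(\widehat M-\kappa'I)/(1+\kappa)=\mathrm{diag}(G_\infty,0)+o_p(1),$$
where $G_\infty=\lim G/(1+\kappa)$. This matrix has a unit eigenvector $a$ with a negative eigenvalue. Since $p\ge K$, the $K$ largest eigenvalues of the left side are at least $-o_p(1)$. So the projection of $(a,0)$ onto the leading eigenspace is $o_p(1)$. By (8), $T^*\widehat\Gamma Ba=(a,0)+o_p(1)$. This proves (c) with $\beta=Ba$.

*Necessity in (a).* Suppose $\widehat P\to P$ in probability. Let the orthonormal columns of $\binom{E_1}{E_2}$ span the leading eigenspace. By (R1), the ranges of $T_1E_1+T_2E_2$ and $T_1E_1-T_2E_2$ have the same law, so (24) applies to both. Hence
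$$\|T_1E_1\|=O_p(1),\qquad\|(I-P)T_1E_1\|+\|(I-P)T_2E_2\|=o_p(1).$$
By (R1) and Lemma 1(b),
$$\|E_2\|^2\,\|(I-P)T_2\|_{HS}^2=o_p(p).\tag{27}$$
With (22), this gives $\|E_2\|=o_p(1)$, so $E_1^TE_1\to I$. Thus $\|T_1\|=O_p(1)$ and $\|(I-P)T_1\|=o_p(1)$. The singular values of $T_1$ are at least $\|\widehat\Gamma\|^{-1/2}$, so (ii) follows. Moreover, (23) and (27) give $\|E_2\|^2=o_p(p/\hat\tau_D)$.

The commutator of $\widehat M-\kappa'I$ with $\mathrm{diag}(I_K,0)$ has norm $\|M_{21}\|$. Its commutator with the leading eigenprojection is zero, and the two projections are at distance $\|E_2\|$. Therefore
$$\|M_{21}\|\le2\|\widehat M-\kappa'I\|\,\|E_2\|.$$
By (14) and Lemma 1(c), $\|M_{21}\|^2\ge p\bar v/(Cn)$ with probability tending to one. Using (13), we conclude that
$$\bar v\hat\tau_D/n=o_p\{(1+\kappa\|L\|+r_n)^2\}.\tag{28}$$
The left side is at least $r_n^2/\mathrm{tr}\,\widehat\Gamma$, so $r_n=o(1+\kappa\|L\|)$. If (i) failed, the argument for (c) would now contradict $\|E_2\|=o_p(1)$. Hence (i) holds and $\kappa\|L\|$ is bounded. Then (28) gives (iii). □

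**Proof of Corollary 1.** Koltchinskii and Lounici [11] proved that the sample covariance of $n$ i.i.d. centered Gaussian elements of a Hilbert space, with covariance $\Omega$, satisfies
$$E\|\widehat\Omega-\Omega\|\le C\{(\|\Omega\|\,\mathrm{tr}\,\Omega/n)^{1/2}+\mathrm{tr}\,\Omega/n\}.\tag{29}$$

(a) Here $Q=\Pi_D$, and $\|(I-\Pi_D)\widehat\Gamma f\|\le\|f\|\,\mathrm{tr}\,\widehat\Gamma/D$. Since $\Gamma$ has dense range, (G2) and (ii) follow.

Put $R=(\Gamma+t)^{-1/2}$ and $\varepsilon_t=\|R(\widehat\Gamma-\Gamma)R\|$. By the min–max principle, the eigenvalues of $\widehat\Gamma$ satisfy
$$|\hat\lambda_j-\lambda_j|\le\varepsilon_t(\lambda_j+t).\tag{30}$$
By (29), $\varepsilon_t=O_p\{(nt)^{-1/2}\}$ when $nt\ge1$. If $n\lambda_D\to\infty$, the choice $t=\lambda_D$ gives $\max_{j\le D}|\hat\lambda_j/\lambda_j-1|=o_p(1)$. If $n\lambda_D$ is bounded along a subsequence, the choice $t=1/n$ gives $n\hat\lambda_D=O_p(1)$ there, and both versions of (iii) fail.

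(b) Apply (29) to the standardized scores of $X$ on $S_D$. As $D/n\to0$, the ratios of $\hat\tau_D$ and $\hat t_D$ to their population versions tend to one.

Let $Q_0$ be the population version of $Q$. Then $Q\beta_k-Q_0\beta_k$ is the least squares coefficient of $\langle X_i,\beta_k-Q_0\beta_k\rangle$ on $\Pi_DX_i$. These residuals are independent of the regressors and have variance $o(1)$. Hence $\|QB-Q_0B\|^2=o_p(\hat\tau_D/n)$. The singular values of $Q_0B$ are bounded away from zero. So under (iii) the two versions of $b_D$ differ by $o_p\{(\hat\tau_D/n)^{1/2}\}$, which affects neither (ii) nor part (b) of the theorem. □

**Proof of Theorem 2.** The correction subtracts $(D/d)Z^TJZ/(Hd)$ from (9), and it preserves (R1). Both $\kappa'-D/d$ and $\kappa''-D/d$ tend to zero. The second term of (16) therefore becomes $o(1)$, and the second term of $\zeta$ has norm $o(\sqrt n)$. All other terms are unchanged.

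Consequently Lemma 2 holds for $\widetilde M$ with the stated $G$ and $\Sigma$, with $\bar v=1+\kappa$, and with $\kappa'$ and $\kappa\|L\|$ replaced by zero in (13). Lemma 1(c) also holds, because now $\Sigma=\mathrm{Var}(\psi_0)+\kappa(I-L)$. The proof of Theorem 1(a) and (b) applies with these substitutions. Since $G=M$ is positive definite, condition (i) is not needed. □

**Proof of Theorem 3.** Write $N,\nu,\delta$ for their values at $t$, and let $R$ and $\varepsilon_t$ be as above. Note that $1/2\le N\le\nu$, $c\to\infty$ and $\|R\Gamma B\|\le1$.

The sample covariance $S$ of independent elements $x_1,\ldots,x_c$ of a Hilbert space satisfies
$$E\|S-ES\|_{HS}^2\le Cc^{-2}\sum_iE\|x_i\|^4.\tag{31}$$
This is the Efron–Stein inequality applied to $S=(cd)^{-1}\sum_{i<j}(x_i-x_j)\otimes(x_i-x_j)$.

*The signal.* Let $A_h=B^*(\widehat\Gamma-\widehat{\mathrm{Var}}_h)B$. Given the responses, the mean of $B^*\widehat{\mathrm{Var}}_hB$ is the slice mean of $V(Y_i)$ plus the slice covariance of $m(Y_i)$. Apply (31) conditionally, and apply Proposition 1 to $V$ with $k=2$ and to $m$ with $k=4$. For $H_0$ large, $n^{-1}\sum_i\|A_{h(i)}-A(Y_i)\|^2$ is then as small as we wish, with probability tending to one. We may therefore fix $H_0$ so that
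$$\Pr\{\mathrm{ave}_hA_h^2\ge M/2\}\to1,\qquad\mathrm{ave}_h\|A_h\|^2=O_p(1).\tag{32}$$

*The noise.* Put $X_i^\perp=X_i-\Gamma BU_i$. Given all $(U_j,Y_j)$, these are independent and centered, with common covariance $\Gamma-\Gamma BB^*\Gamma\le\Gamma$. Write
$$\widehat\Gamma-\widehat{\mathrm{Var}}_h=\Gamma BA_hB^*\Gamma+\Delta_h.$$
Since $B^*X_i^\perp=0$,
$$\Delta_hB=\frac1n\sum_iX_i^\perp U_i^T-\frac1d\sum_{h(i)=h}X_i^\perp(U_i-\bar U_h)^T.$$
Let $s_h=1+c^{-1}\sum_{h(i)=h}|U_i|^2$. Then $\mathrm{ave}_hs_h^2=O_p(1)$, and $\|A_h\|\le O_p(1)s_h$ uniformly in $h$. Also $\mathrm{ave}_hs_h^3=O_p(\omega^2)$. This follows from $\mathrm{ave}_hs_h^3\le H^{1/2}(\mathrm{ave}_hs_h^2)^{3/2}$ in general, and from Jensen's inequality under six moments. Conditional second moments now give
$$\mathrm{ave}_h\|R\Delta_hB\|^2=O_p(N/c),\qquad\|\mathrm{ave}_hR\Delta_hBA_h\|^2=O_p(\omega^2N/n).\tag{33}$$

The operator $\Delta_h$ is the sum of $\Delta_hBB^*\Gamma$, its adjoint, and the version of $\widehat\Gamma-\widehat{\mathrm{Var}}_h$ computed from the $X_i^\perp$. The last part has conditional mean zero, and $E\|RX^\perp\|^4\le16\nu^2$. By (31) and (33),
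$$\mathrm{ave}_h\|R\Delta_hR\|^2=O_p(\nu^2/c)=o_p(1).\tag{34}$$
None of (32)–(34) involves the basis.

*The basis.* We have $\varepsilon_t=O_p(\nu/\sqrt n)=o_p(1)$. When $\varepsilon_t\le1/2$ and $\hat t_D\ge t$,
$$\|T\|\le t^{-1/2},\qquad\|R^{-1}T\|^2\le2\|T^*(\widehat\Gamma+t)T\|\le4.$$
Choose a matrix $\Lambda_0$ with $\|R^{-1}(T\Lambda_0-B)\|\le(Kt)^{1/2}\delta$, and put $\Lambda=T^*\Gamma B$. Then
$$\Lambda-\Lambda_0=T^*(\Gamma-\widehat\Gamma)B+T^*\widehat\Gamma(B-T\Lambda_0).$$
Since $E(\|RX\|^2\mid U)\le|U|^2+N$, we have $\|R(\widehat\Gamma-\Gamma)B\|^2=O_p(N/n)$. With $\rho=(N/n)^{1/2}+t^{1/2}\delta=o_p(1)$, it follows that
$$\|R^{-1}(T\Lambda-B)\|=O_p(\rho),\qquad\Lambda^T\Lambda=B^*\Gamma T\Lambda=I+o_p(1).\tag{35}$$

*The eigenspace.* Put $Z_h=T^*\Delta_hT$. By (34),
$$\widehat M=\mathrm{ave}_h(\Lambda A_h\Lambda^T+Z_h)^2=\Lambda(\mathrm{ave}_hA_h^2)\Lambda^T+o_p(1).$$
Let $P_\Lambda$ project onto the range of $\Lambda$, and let $P_0$ be the leading eigenprojection of $\widehat M$. The $(K+1)$th eigenvalue of $\widehat M$ is $o_p(1)$. By (32), the compression of $\widehat M$ to the range of $\Lambda$ has eigenvalues bounded away from zero. The $\sin\theta$ theorem [5], which bounds the angle by the residual divided by this gap, gives
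$$\|(I-P_0)\Lambda\|=O_p\{\|(I-P_\Lambda)\widehat M\Lambda\|\}.$$
The residual is
$$(I-P_\Lambda)\widehat M\Lambda=(I-P_\Lambda)\,\mathrm{ave}_h(Z_h\Lambda A_h\Lambda^T\Lambda+Z_h^2\Lambda).$$
Substitute $Z_h\Lambda=T^*\Delta_hB+T^*\Delta_h(T\Lambda-B)$. By (33)–(35) and the Cauchy–Schwarz inequality, the residual is $O_p(\rho')$, where
$$\rho'=\omega(N/n)^{1/2}+\nu N^{1/2}/c+\rho.$$
Hence $\|TP_0\Lambda-B\|=O_p(t^{-1/2}\rho')$. The range of $TP_0\Lambda$ lies in $\widehat{\mathcal S}$, and both $\widehat{\mathcal S}$ and $\mathcal S$ have dimension $K$. So $\|\widehat P-P\|=\|(I-\widehat P)P\|=O_p(t^{-1/2}\rho')$. □

**Proof of Corollary 2.** Take $t=\lambda_D/2$. In case (a), $N\le\nu\le C/\lambda_D$. In case (b), Minkowski's inequality gives $\nu\le CN\le CD$. In both cases $\nu^2/n\to0$. By (30), with probability tending to one, $\varepsilon_t\le1/2$ and $t\le\hat\lambda_D\le3\lambda_D/2$. On this event $\|R^{-1}(I-\Pi_D)\|^2\le8t$, so $\delta\le C\|(I-\Pi_D)B\|$.

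Let $\Pi'$ project onto the span of the $\phi_j$ with $\lambda_j\ge2\lambda_D$, and put $S=(I-\Pi_D)\Pi'$. Then
$$S=\widehat\Gamma S\,\Gamma^{-1}\Pi'+(I-\Pi_D)(\Gamma-\widehat\Gamma)\Gamma^{-1}\Pi'.$$
Since $\|R^{-1}\Gamma^{-1}\Pi'\|\le Ct^{-1/2}$, this gives $\|S\|\le\frac34\|S\|+C\varepsilon_t$. Hence $\|S\|=O_p(\nu/\sqrt n)$. For fixed $H$ we have $\nu/c=o(n^{-1/2})$, and Theorem 3 yields
$$\|\widehat P-P\|^2=O_p\Big\{\sum_k\sum_{j:\lambda_j<2\lambda_D}\langle\beta_k,\phi_j\rangle^2+\frac{\nu^2}n+\frac N{n\lambda_D}\Big\}.$$
In case (a) the right side is $o_p(1)$. In case (b) it is $O_p(D^{1-2s}+D^{\alpha+1}/n)$, which is the stated rate. □
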